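\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\Lambda_{\it TV}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{How Much Can Pure Exploration with General Reward Functions\\ Save over Learning the Full Distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure exploration when the reward of an arm is a function of its whole distribution and is Lipschitz in total variation. Wang and Chen solve this problem by learning every distribution. We ask how much any other method can save on an arbitrary class of distributions. If $N$ balls of radius $\Delta$ cover the class, we show that for some Lipschitz reward, the cost per arm at gap $\Delta$ is at least the cost of learning to accuracy $O(\Delta)$, divided by $O((\log\log N)^2)$. Then we construct classes of size $N$ on which every Lipschitz reward can be optimized at a cost independent of $N$, while learning takes $\Omega(\log\log N/\log\log\log N)$ samples. Thus, at a fixed small gap, the largest possible saving is $(\log\log N)^{\Theta(1)}$.
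\end{abstract}

\section{Introduction}

In a pure exploration bandit problem, a player faces $m$ arms, and arm $i$ produces independent samples from an unknown distribution $D_i$. The player pulls one arm at a time, and must eventually stop and name the best arm with error probability at most $\delta$. The cost of a policy is its number of pulls.

Wang and Chen \cite{WC} define the best arm by a known reward $H(D_i)$, of which they assume only that it is Lipschitz in a distance between distributions. Their main case is total variation. Their algorithms learn each $D_i$ and evaluate $H$ at the estimate. At gap $\Delta$, the resulting cost per arm is the familiar $\Delta^{-2}\log(1/\delta)$, up to logarithmic terms, plus a learning term. The learning term is $|S|/\Delta^2$ on a finite support $S$, and $C/\Delta^3$ for $2C$-Lipschitz densities on $[0,1]$. It dominates at moderate confidence, and they give no lower bound for it. Its necessity is not obvious, since the player needs only one number from each distribution.

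In this paper, we compare the hardest Lipschitz reward with learning on an \emph{arbitrary} dominated class of distributions. Let $n_{\it TV}(\epsilon)$ be the number of samples needed to learn the class to accuracy $\epsilon$. Suppose that $N$ balls of radius $\Delta$ cover the class, and let $\ell\approx\log\log N$. Our main result (Theorem \ref{thm:lower} and Corollary \ref{cor:lower}) gives a Lipschitz reward for which every policy needs
\[
\Omega\left(\frac{m\cdot n_{\it TV}(K\Delta)}{\ell^2}\right)
\]
pulls on some instance with gaps at least $\Delta$, where $K$ is a universal constant. No smoothness, convexity or bound on likelihood ratios is assumed. Our second result (Theorem \ref{thm:example}) shows that a power of $\ell$ must appear: on some classes, every Lipschitz reward is cheaper than learning by a factor of order $\ell/\log \ell$. The optimal exponent of $\ell$ therefore lies between $1$ and $2$, and we do not determine it. On the two regular classes above there is no saving beyond a constant (Corollary \ref{cor:regular}).

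The general case differs from the regular ones in the following way. To define a hard reward, we need two families of distributions that are far apart and whose mixtures look alike. In a regular class, two random subsets of a packing will do. In general, the uncertainty of a learner may be spread over many scales of dimension, each carrying a tiny part of the error, and samples may reveal much information that is useless for learning. We handle all scales together with one optimal sequence of quantizers, and use its cost as a potential function.

\subsection{Related works}

Lower bounds for best arm identification usually change one arm to a single alternative distribution \cite{MT,KCG}. This captures the term $\log(1/\delta)$ but not the learning term. We use the same change of one arm, with mixtures in place of single distributions, as in the method of two fuzzy hypotheses \cite{Tsy}.

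The closest earlier work concerns the hardest functional in a smoothness class. Nemirovski \cite{Nem} constructed hard functionals in the white noise model. Koltchinskii and Zhilova \cite[Theorem 2.2]{KZ} proved a lower bound that, for Lipschitz functionals, matches the cost of learning a standard Gaussian mean in Euclidean norm. Koltchinskii and Li \cite{KL} pose the problem for general models. Their Proposition 2.2 gives a similar bound when the model contains a cube of parameters on which the KL divergence is controlled by the squared Euclidean distance. These results need a regular model, and Section \ref{sec:packing} is a routine bound of this type. To our knowledge, no published result gives such a comparison for arbitrary classes.

Particular rewards have also been studied. At constant accuracy, the total variation distance to a known target can be estimated from $O(|S|/\log|S|)$ samples, which is fewer than learning needs \cite{VV,JHW}. Liang \cite{Liang} showed that estimating certain integral probability metrics between smooth densities is nearly as hard as learning them. These works fix both the reward and the class.

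Our proofs borrow several ideas. The lower bound uses soft covering with superposition codes \cite{Wyner,Cuff} and entropy-constrained quantization \cite{CLG}. Conditioning until further samples carry little information is familiar from correlation rounding \cite{RT}, and Lemma \ref{lem:chain} is in the spirit of Eldan's low-entropy decompositions \cite{Eldan}. The doubly exponential scales come from generic chaining \cite{Tal}. The example uses random binning \cite{SW}, a hash together with a pad as in fuzzy extractors \cite{DORS}, and Shamir's secret sharing \cite{Shamir}.

\section{Preliminaries}

\subsection{Models and definitions}

Let $\Phi$ be a known class of distributions with a pseudometric $\Lambda$. An instance is a tuple $(D_1,\dots,D_m)\in\Phi^m$ in which one arm $i^*$ has strictly the largest reward. The gap of another arm $i$ is $H(D_{i^*})-H(D_i)$. A policy knows $\Phi$ and $H$. It is \emph{$\delta$-correct} if, on every instance, it stops and outputs $i^*$ with probability at least $1-\delta$. We write $T$ for its number of pulls. We scale the Lipschitz constant to one.

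\begin{assumption}\label{as:lip}
For all $D,D'\in\Phi$, $|H(D)-H(D')|\le\Lambda(D,D')$.
\end{assumption}

\begin{assumption}\label{as:neg}
The class $\Phi$ is dominated by a $\sigma$-finite measure, and $\Lambda$ is of negative type: there is a map $u$ from $\Phi$ to a Hilbert space with $\Lambda(D,D')=\|u(D)-u(D')\|^2$.
\end{assumption}

\begin{definition}
The learning complexity $n_\Lambda(\epsilon)$ is the least $n$ for which some randomized estimator $\hat D\in\Phi$, given $n$ samples from $D$, satisfies $\Pr[\Lambda(\hat D,D)>\epsilon]\le 1/3$ for every $D\in\Phi$. For the total variation distance $\TV$ we write $n_{\it TV}$.
\end{definition}

This quantity is the cost of the approach in \cite{WC}. If $\hat D$ does not depend on $H$ and $H(\hat D)$ is accurate for each Lipschitz $H$, then $\hat D$ is a learner, as the choice $H=\Lambda(\cdot,D)$ shows. Conversely, using the median of independent copies of $H(\hat D)$ in the racing framework \cite[Proposition 1]{WC} costs $m\cdot n_\Lambda(\Delta/9)$ pulls, up to a logarithmic factor, when all gaps are at least $\Delta$.

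We write $\Ent$ for Shannon entropy and $I$ for mutual information, both in nats.

\subsection{Examples of distances}

Total variation is of negative type. If $D$ has density $p$, let $u(D)$ be $2^{-1/2}$ times the indicator of $\{(x,t):0<t<p(x)\}$. The same argument covers every $L_1$ distance, including the Wasserstein-$1$ distance on the line.

Every distance $\|\vartheta(D)-\vartheta(D')\|$ given by a Hilbert norm is also of negative type \cite{Sch}. This includes the distance between means, the Hellinger distance and kernel mean distances.

\section{Lower bound framework}

In this section, we reduce bandit lower bounds to a statement about one arm, and give our tool for comparing mixtures. Both proofs are in Appendix \ref{app:proofs}.

\subsection{Hard pairs}

For a finitely supported prior $\pi$ on $\Phi$, let $\pi^{(n)}=\sum_D\pi(D)D^{\otimes n}$.

\begin{definition}
Two finitely supported priors $\pi_0,\pi_1$ form a $(\Delta,n)$-hard pair if their supports are at $\Lambda$-distance at least $\Delta$ and $\TV(\pi_0^{(n)},\pi_1^{(n)})\le 1/8$.
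\end{definition}

\begin{proposition}\label{prop:bandit}
Let $\pi_0,\pi_1$ be a $(\Delta,n)$-hard pair with $n\ge1$, and let $\cA$ be the support of $\pi_1$. The reward $H(D)=-\Lambda(D,\cA)$ satisfies Assumption \ref{as:lip}. For every $m\ge2$ and every $\frac1{16}$-correct policy, there is an instance with all gaps at least $\Delta$ on which $\Pr[T>mn/16]\ge1/4$.
\end{proposition}

We summarize this conclusion by saying that $H$ \emph{requires $mn/16$ pulls at gap $\Delta$}.

\subsection{Soft covering}

The following is a standard form of the soft covering lemma \cite{Wyner,Cuff}.

\begin{lemma}\label{lem:cover}
Let $U$ take finitely many values, and let $Q_u$ be the law of a random variable $X$ given $U=u$. Let $u_1,\dots,u_P$, with $P\ge2$, each have the law of $U$ and be conditionally independent given a $\sigma$-field $\mathcal G$. Then $\bar Q=P^{-1}\sum_vQ_{u_v}$ satisfies
\[
\E\,\TV\big(\bar Q,\E[\bar Q\mid\mathcal G]\big)\le\frac{2I(U;X)+4}{\ln P}.
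\]
\end{lemma}

\section{Possible Savings for Different Types of Classes}

We first treat regular classes, where one application of Lemma \ref{lem:cover} is enough. Then we prove the lower bound for arbitrary classes, and finally we construct the classes on which learning is wasteful.

\subsection{The case with a large packing}\label{sec:packing}

\begin{proposition}\label{prop:packing}
Suppose that $\Phi$ contains $M$ distributions at pairwise distance at least $\Delta$, each satisfying $KL(D\|G)\le\kappa$ for one fixed $G$. If $n\kappa+2\le(\ln M)/400$, then there is a $(\Delta,n)$-hard pair.
\end{proposition}

\begin{corollary}\label{cor:regular}
Let $\Lambda=\TV$ and $\Delta\le1/16$. For all distributions on a finite set $S$, some reward satisfying Assumption \ref{as:lip} requires $\Omega(m|S|/\Delta^2)$ pulls at gap $\Delta$. For the $2C$-Lipschitz densities on $[0,1]$, some such reward requires $\Omega(mC/\Delta^3)$ pulls. Here $|S|$, respectively $C/\Delta$, is assumed to exceed a universal constant.
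\end{corollary}

The proofs are in Appendix \ref{app:proofs}. These bounds match the additive terms in Corollaries 1 and 4 of \cite{WC}.

\subsection{The case with an arbitrary class}

\begin{theorem}\label{thm:lower}
There are universal constants $c,K>0$ with the following property. Suppose that Assumption \ref{as:neg} holds and that $\Phi$ is covered by $N\ge4$ balls of radius $\Delta$ with centers in $\Phi$. Let $\ell=\lceil\log_2\log_2N\rceil$. Then there is a $(\Delta,n)$-hard pair for every positive integer
\[
n\le c\,\frac{n_\Lambda(K\Delta)}{\ell^2}.
\]
\end{theorem}

We make no attempt to optimize constants. Set
\[
K=10^5,\qquad r=K\Delta/2,\qquad J=\ell+15.
\]
Let $\Theta\subseteq\Phi$ be finite. The Gaussian kernel is positive definite, so by Assumption \ref{as:neg} there are unit vectors $\varphi(D)$, $D\in\Theta$, with
\[
\langle\varphi(D),\varphi(D')\rangle=e^{-\Lambda(D,D')/r}.
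\]
For a prior $\nu$ on $\Theta$ and independent $D,D'\sim\nu$, let
\begin{equation}\label{eq:var}
\Var(\nu)=\E\|\varphi(D)-\E\varphi(D)\|^2=1-\E e^{-\Lambda(D,D')/r}\le1 .
\end{equation}

A \emph{chain} is a sequence $U_0,U_1,\dots,U_J$ of partitions of $\Theta$ in which $U_0$ is trivial and each partition refines the previous one. We also write $U_k$ for the cell that contains $D\sim\nu$. Define
\[
z_k=\E[\varphi(D)\mid U_k],\qquad V_k=\E\|\varphi(D)-z_k\|^2,\qquad
\Psi(\nu)=\min_{\text{chains}}\ \sum_{k=1}^J\big(V_k+2^{-k}\Ent(U_k)\big).
\]
The trivial chain shows that $0\le\Psi(\nu)\le J$. The \emph{optimal chain} of $\nu$ is the first minimizer in a fixed ordering of the finitely many chains. Its key property is (b) below: the residual at each level is almost uncorrelated with every random vector of small entropy. The lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:chain}
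The optimal chain of any $\nu$ has the following properties.
\begin{enumerate}
\item[(a)] $\sum_{k=1}^J2^{-k}\Ent(U_k)\le2$.
\item[(b)] For $1\le k\le J$ and every finitely valued random vector $Z$, coupled with $D\sim\nu$ in any way,
\[
\E\langle Z,\varphi(D)-z_k\rangle\le\sqrt{2^{1-k}\Ent(Z)\,\E\|Z\|^2}.
\]
\item[(c)] $V_J\le10^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set
\[
q=360,\qquad k_0=\lceil\log_2(2^{33}qJ)\rceil,\qquad b=10Jq^22^{k_0}.
\]
A \emph{batch} consists of $500n$ samples. Since $b=O(\ell^2)$, we can choose $c$ so that $b$ batches contain fewer than $n_\Lambda(K\Delta)$ samples.

\medskip\noindent\emph{Step 1: a prior whose posterior stays spread out.}
Consider estimators that see $b$ batches and output one of the $N$ centers. By Proposition \ref{prop:minimax}, there is a prior with finite support $\Theta$ under which each of them has error larger than $K\Delta=2r$ with probability more than $1/3$. Let $\nu_j$ be the posterior after $j$ batches.

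One such estimator draws $D'\sim\nu_b$ and outputs its nearest center. Its error exceeds $2r$ only if $\Lambda(D,D')>r$. Given the data, $D$ and $D'$ are independent with law $\nu_b$, so \eqref{eq:var} gives $\E\Var(\nu_b)\ge(1-e^{-1})/3>1/5$. The expected posterior variance does not increase with more data. Hence $\E\Var(\nu_j)\ge1/5$, and therefore
\begin{equation}\label{eq:spread}
\Pr[\Var(\nu_j)\ge1/10]\ge1/9\qquad\text{for all }j\le b.
\end{equation}

\medskip\noindent\emph{Step 2: a posterior whose chain is hidden from the next batch.}
For a prior $\nu$ on $\Theta$, let $X$ be a batch from $D\sim\nu$. Using the optimal chain of $\nu$, define
\[
\iota(\nu)=\sum_{k=1}^J2^{-k}I(U_k;X).
\]
The same chain is a candidate for the posterior given $X$. In expectation, conditioning on $X$ does not increase $V_k$, and it lowers $\Ent(U_k)$ by $I(U_k;X)$. Thus $\E\Psi(\nu_{j+1})\le\E\Psi(\nu_j)-\E\iota(\nu_j)$, and some $j<b$ has $\E\iota(\nu_j)\le J/b$. By Markov's inequality, $\iota(\nu_j)>10J/b$ has probability at most $1/10$. Together with \eqref{eq:spread}, this gives a prior $\nu$ with
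\begin{equation}\label{eq:nu}
\Var(\nu)\ge1/10,\qquad \iota(\nu)\le10J/b=2^{-k_0}q^{-2}.
\end{equation}
We fix this $\nu$ and its optimal chain.

\medskip\noindent\emph{Step 3: a sparse prior that looks like $\nu$.}
Let $P_k=1$ for $k\le k_0$, and $P_k=3^{q2^{k-k_0}}$ for $k>k_0$. Take a tree of depth $J$ in which each node at depth $k-1$ has $P_k/P_{k-1}$ children. Label the root by $\Theta$. Label each child at depth $k$ independently by a cell of $U_k$, drawn according to $\nu$ conditioned on the label of its parent. Each label at depth $k$ then has the law of $U_k$. Let $\omega$ denote the labeled tree, and let $\mu_\omega$ be the average over its leaves of $\nu$ conditioned on the label of the leaf. Note that $\E\mu_\omega=\nu$.

Let $\bar Q_k$ be the average, over the nodes at depth $k$, of the law of $X$ given the label of the node. Then $\bar Q_0=\nu^{(500n)}$ and $\bar Q_J=\mu_\omega^{(500n)}$. There is one node at depth $k_1=\min\{k_0,J\}$, and $I(U_{k_1};X)\le q^{-2}$ by \eqref{eq:nu}. Pinsker's and Jensen's inequalities give $\E\,\TV(\bar Q_{k_1},\bar Q_0)\le1/q$. For $k>k_0$, the conditional mean of $\bar Q_k$ given the earlier depths is $\bar Q_{k-1}$, so Lemma \ref{lem:cover} applies. By the triangle inequality and \eqref{eq:nu},
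\begin{equation}\label{eq:close}
\E\,\TV\big(\mu_\omega^{(500n)},\nu^{(500n)}\big)\le\frac1q+\sum_{k_0<k\le J}\frac{2I(U_k;X)+4}{q2^{k-k_0}}\le\frac{1+2q^{-2}+4}{q}\le\frac1{60}.
\end{equation}

\medskip\noindent\emph{Step 4: the sparse prior is far from $\nu$.}
For each $\omega$, fix any coupling of $\mu_\omega$ and $\nu$. Draw $\omega$, and then draw $(D,D')$ from its coupling. We use three facts. Both $D$ and $D'$ have law $\nu$. The variable $D'$ is independent of $\omega$. Given $\omega$, the cell of $U_k$ that contains $D$ takes at most $P_k$ values.

Write $\varphi=\varphi(D)$, put $z_{J+1}=\varphi$, and put $z_k=z_0$ for $k<0$. For $1\le k\le J+1$, let $\xi_k=z_k-z_{k-1}$ and $v_k=\E\|\xi_k\|^2$. Primes denote the same quantities for $D'$. Martingale differences are orthogonal, so $\sum_kv_k=\Var(\nu)\le1$. We split the double sum $\sum_{i,k}\langle\xi_i,\xi'_k\rangle$ according to whether $i>k+16$, and obtain
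\begin{equation}\label{eq:split}
\langle\varphi-z_0,\varphi'-z_0\rangle=\sum_{k=1}^{J-16}\langle\xi'_k,\varphi-z_{k+16}\rangle+\sum_{i=1}^{J+1}\langle\xi_i,\varphi'-z'_{i-17}\rangle .
\end{equation}

In the first sum, $\Ent(\xi'_k)\le\Ent(U_k)$. By Lemma \ref{lem:chain}(b), the Cauchy--Schwarz inequality and Lemma \ref{lem:chain}(a), its expectation is at most
\[
\sum_k\sqrt{2^{-15}\,2^{-k}\Ent(U_k)\,v_k}\le2^{-7}.
\]

The second sum has three kinds of terms. If $i\le k_1$, then $\xi_i$ is determined by $\omega$, while $\varphi'-z'_{i-17}$ is centered and independent of $\omega$. Such a term has mean zero. If $k_0<i\le J$, we condition on $\omega$ and apply Lemma \ref{lem:chain}(b) to $D'$ at level $i-17\ge1$, with $Z=\xi_i$. The conditional entropy of $Z$ is at most $\ln P_i\le2q2^{i-k_0}$. After averaging over $\omega$ by Jensen's inequality, the term has mean at most
\[
\sqrt{2^{18-i}\cdot2q2^{i-k_0}\,v_i}\le2^{-7}\sqrt{v_i/J}.
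\]
These terms add up to at most $2^{-7}$. Finally, the term $i=J+1$ has mean at most $\sqrt{V_J}\le1/100$, by the Cauchy--Schwarz inequality and Lemma \ref{lem:chain}(c).

Thus \eqref{eq:split} has mean at most $0.03$, and
\[
1-\E e^{-\Lambda(D,D')/r}=\Var(\nu)-\E\langle\varphi-z_0,\varphi'-z_0\rangle\ge0.07.
\]
The left side is at most $\Pr[\Lambda(D,D')\ge\Delta]+\Delta/r$. Therefore, for every choice of the couplings,
\begin{equation}\label{eq:far}
\Pr[\Lambda(D,D')\ge\Delta]\ge1/15 .
\end{equation}

\medskip\noindent\emph{Step 5: the hard pair.}
Apply \eqref{eq:far} to the optimal couplings of Proposition \ref{prop:strassen}, and subtract \eqref{eq:close}. We obtain a tree $\omega$ and a set $\cA\subseteq\Theta$ such that
\begin{equation}\label{eq:gap}
\mu_\omega(\cA)-\nu(\cA^\Delta)\ge\TV\big(\mu_\omega^{(500n)},\nu^{(500n)}\big)+\frac1{20},
\end{equation}
where $\cA^\Delta=\{D\in\Theta:\Lambda(D,\cA)<\Delta\}$. In particular, $\cA$ and $\cA'=\Theta\setminus\cA^\Delta$ are nonempty, and they are at distance at least $\Delta$.

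Suppose that no priors on $\cA'$ and $\cA$ form a $(\Delta,n)$-hard pair. By Proposition \ref{prop:minimax}, there is a function $\psi$ of $n$ samples, with values in $[0,1]$, such that $\min_{D\in\cA}\E_D\psi-\max_{D\in\cA'}\E_D\psi\ge1/8$. Average $\psi$ over the $500$ parts of a batch, and accept if the average exceeds the midpoint of these two values. By Hoeffding's inequality, this test rejects any member of $\cA$, or accepts any member of $\cA'$, with probability at most $e^{-1000/256}<1/40$. So it accepts with probability more than $\mu_\omega(\cA)-1/40$ under $\mu_\omega^{(500n)}$, and less than $\nu(\cA^\Delta)+1/40$ under $\nu^{(500n)}$. This contradicts \eqref{eq:gap}.
\end{proof}

Theorem \ref{thm:lower} and Proposition \ref{prop:bandit} give the bandit lower bound.

\begin{corollary}\label{cor:lower}
In the setting of Theorem \ref{thm:lower}, for every positive integer $n\le c\,n_\Lambda(K\Delta)/\ell^2$, some reward satisfying Assumption \ref{as:lip} requires $mn/16$ pulls at gap $\Delta$, for all $m\ge2$.
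\end{corollary}

\subsection{A case in which learning is wasteful}

\begin{theorem}\label{thm:example}
Let $\Lambda=\TV$. For every $\Delta\in(0,1/2]$, there are $c_\Delta>0$ and classes $\Phi$ of arbitrarily large finite size $N$, each on a finite support, with the following properties.
\begin{enumerate}
\item[(i)] Every reward satisfying Assumption \ref{as:lip} has an estimator $\hat H$ such that, for all $D\in\Phi$ and $\delta\in(0,1)$, $\Pr[|\hat H-H(D)|\ge\Delta]\le\delta$ when it is given $n\ge375\Delta^{-3}\ln(2/\delta)$ samples.
\item[(ii)] $n_{\it TV}(1/3)\ge c_\Delta\,\ell/\log \ell$, where $\ell=\lceil\log_2\log_2N\rceil$.
\end{enumerate}
\end{theorem}

The parameter will consist of blocks of geometrically growing length. By concentration of measure, a block matters to a given reward only when it lies in a short list that depends on the reward. Samples carry hashes of a few blocks. A player who knows the lists can recover the listed blocks from these hashes, and use them as keys to read the shorter blocks. A learner has no such lists.

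\begin{proof}
\emph{The class.} Let $\epsilon=\Delta/5$ and $\Gamma=\lceil4/\epsilon^2\rceil$. In this proof, $J$ is any integer that is large enough in terms of $\epsilon$. For each \emph{level} $k\in\{1,\dots,J\}$, put
\[
g_k=J\Gamma^{k-1},\qquad d_k=\Gamma g_k,\qquad s_k=d_1+\dots+d_k,
\]
with $s_0=0$. Then $g_k\ge J$ and $s_{k-1}\le2g_k$. Also put $\tau=\lceil\log_2J\rceil+7$ and $p=2\tau/(\epsilon J)\le1$. The parameter is $\theta=(\theta_1,\dots,\theta_J)$ with $\theta_k\in\F_2^{d_k}$. Let
\[
\rho(\theta,\theta')=\frac1J\sum_{k=1}^J\frac{|\theta_k-\theta'_k|}{d_k},
\]
where $|\cdot|$ is the Hamming weight. We view the prefix $\theta_{\le k}$ as an element of the field with $2^{s_k}$ elements, and we identify $1,\dots,J$ with distinct nonzero elements of that field.

With probability $1-\epsilon$, a sample from $D_\theta$ is a \emph{bit} $(k,j,\theta_{k,j})$, where $k$ is a uniform level and $j$ is a uniform coordinate of block $k$. With probability $\epsilon$, it is a \emph{packet}, generated as follows.
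\begin{enumerate}
\item Draw a uniform level $k$. Form a set $W$ by including each level $i>k$ independently with probability $p$.
\item Draw a uniform polynomial $f$ of degree less than $\tau$ over the field with $2^{s_k}$ elements, subject to $f(0)=\theta_{\le k}$.
\item For each $i\in W$, draw a uniform binary matrix $M_i$ with $d_i-3g_i$ rows and $d_i$ columns. Let $\mathrm{pad}_i$ be the first $s_k$ bits of $\theta_i$. Note that $s_k\le2g_i$.
\item Output $k$, $W$ and the triples $(M_i,\ M_i\theta_i,\ f(i)+\mathrm{pad}_i)$ for $i\in W$.
\end{enumerate}
The laws of a bit under $\theta$ and $\theta'$ are at total variation distance $\rho(\theta,\theta')$. Hence
\begin{equation}\label{eq:tvrho}
(1-\epsilon)\rho(\theta,\theta')\le\TV(D_\theta,D_{\theta'})\le\rho(\theta,\theta')+\epsilon .
\end{equation}
The class $\Phi=\{D_\theta\}$ has $N=2^{s_J}$ members, so $\ell=\Theta(J\log\Gamma)$.

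\medskip\noindent\emph{Proof of (i).}
Let $F(\theta)=\min_{\theta'}\{H(D_{\theta'})+\rho(\theta,\theta')\}$. This function is $1$-Lipschitz in $\rho$, and $|F(\theta)-H(D_\theta)|\le\epsilon$ by \eqref{eq:tvrho}. Let $F_k(\theta_{\le k})$ be the uniform average of $F$ over the blocks above $k$, and let $Y_k(\theta_{\le k})=J(F_k-F_{k-1})$. Then $F_0$ is a known constant, $|Y_k|\le1$, and
\[
F(\theta)=F_0+\frac1J\sum_{k=1}^JY_k(\theta_{\le k}).
\]

Let $L_k$ be the list of all $y\in\F_2^{d_k}$ such that $|Y_k(x,y)|>\epsilon$ for some prefix $x\in\F_2^{s_{k-1}}$. For a fixed $x$, the function $Y_k(x,\cdot)$ has uniform average zero, and flipping one bit changes it by at most $1/d_k$. McDiarmid's inequality and a union bound over $x$ give
\[
|L_k|\le2^{s_{k-1}}\cdot2^{d_k}\cdot2e^{-2\epsilon^2d_k}\le2^{d_k-4g_k},
\]
because $\epsilon^2d_k\ge4g_k$. Fix $\theta$, and call level $k$ \emph{listed} if $\theta_k\in L_k$.

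Given a packet, the estimator searches each $L_i$, $i\in W$, for a string $y$ with $M_iy=M_i\theta_i$. If it finds one at $\tau$ or more levels, it removes the pads at $\tau$ of these levels, interpolates $f$, and sets $\hat Y=Y_k(f(0))$. Otherwise it sets $\hat Y=0$. In all cases $|\hat Y|\le1$.

A string of $L_i$ other than $\theta_i$ matches the hash with probability at most $|L_i|2^{-(d_i-3g_i)}\le2^{-J}$. So, except with probability $J2^{-J}$, $\hat Y$ equals the following ideal value: $Y_k(\theta_{\le k})$ if $W$ contains at least $\tau$ listed levels, and $0$ otherwise.

Given $k$, the mean of the ideal value is within $\epsilon$ of $Y_k(\theta_{\le k})$ in two cases. The first is that $k$ is not listed, since then $|Y_k(\theta_{\le k})|\le\epsilon$. The second is that at least $\epsilon J$ levels above $k$ are listed. Then the number of listed levels in $W$ is binomial with mean at least $2\tau$, and it is below $\tau$ with probability at most $e^{-\tau/4}\le\epsilon$. At most $\epsilon J+1$ levels fall in neither case. Therefore
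\[
|F_0+\E\hat Y-F(\theta)|\le\epsilon+(\epsilon+1/J)+2J2^{-J}\le3\epsilon .
\]

Give each packet the score $\hat Y/\epsilon$ and each bit the score $0$, and let $\hat H$ be $F_0$ plus the average score of the $n$ samples. A score has mean $\E\hat Y$, and both its absolute value and its second moment are at most $1/\epsilon$. By Bernstein's inequality, the average deviates from its mean by $\epsilon$ or more with probability at most $2e^{-n\epsilon^3/3}\le\delta$. Outside this event, $|\hat H-H(D_\theta)|<5\epsilon=\Delta$.

\medskip\noindent\emph{Proof of (ii).}
Let $\theta$ be uniform, and take $n\le\epsilon^2J/(2400\tau)$ samples. The \emph{layout} consists of the type of each sample and all the choices of $k$, $j$, $W$ and $M_i$. It is independent of $\theta$. A bit \emph{touches} its level, and a packet touches the levels in $W$. A level is \emph{private} if exactly one sample touches it and that sample is a packet. Call the layout \emph{good} if
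\begin{enumerate}
\item at most $\epsilon J/12$ levels are touched;
\item every packet touches fewer than $\tau$ levels that are not private;
\item in every $M_i$, the last $d_i-2g_i$ columns have full row rank.
\end{enumerate}
A sample touches a given level with probability at most $p$. So at most $npJ\le\epsilon J/1200$ levels are touched on average, and the first condition fails with probability at most $1/100$. If the other samples touch at most $\epsilon J/12$ levels, then a given packet touches $\tau$ of those levels with probability at most $(p\epsilon J/12)^\tau/\tau!\le(e/6)^\tau\le2^{-\tau}$. Hence the first condition holds and the second fails with probability at most $J2^{-\tau}\le1/128$. Each matrix violates the third condition with probability at most $2^{-g_i}\le2^{-J}$, and there are at most $J^2$ matrices. Thus the layout is good with probability at least $0.97$.

Fix a good layout. We claim that the data are independent of the untouched blocks. For each packet, choose $\tau-1$ nonzero field elements that include all its levels that are not private. The values of its polynomial at these points are uniform and independent of $\theta$, and together with $\theta_{\le k}$ they determine the polynomial. Let $R$ collect these values for all packets.

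Condition on $R$ and on all blocks that are not private, including the untouched ones. The data at levels that are not private are functions of $R$ and of the touched blocks among them. Now reveal the private blocks in increasing order. When we reach level $i$, the value $f(i)$ in its packet is already fixed, because it depends only on $R$ and on lower blocks. By the third condition, $(M_i\theta_i,\mathrm{pad}_i)$ is uniform, and so is $(M_i\theta_i,f(i)+\mathrm{pad}_i)$. Hence the data at private levels are jointly uniform. The conditional law of the data thus does not involve the untouched blocks. These blocks are independent of $R$ and of the other blocks, which proves the claim.

At least $0.99J$ blocks are untouched, and their bits remain independent and uniform given the data. For any estimate $\hat\theta$, their contribution to $\rho(\hat\theta,\theta)$ has mean at least $0.495$ and variance at most $1/(4J^2)$. By Chebyshev's inequality, it exceeds $0.4$ with probability at least $0.9$. By \eqref{eq:tvrho}, $\TV(D_{\hat\theta},D_\theta)>1/3$ with overall probability at least $0.97\cdot0.9>1/3$. Therefore $n_{\it TV}(1/3)>\epsilon^2J/(2400\tau)\ge c_\Delta\ell/\log\ell$.
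\end{proof}

\begin{corollary}\label{cor:example}
On the classes of Theorem \ref{thm:example}, every reward satisfying Assumption \ref{as:lip} has a $\delta$-correct policy with the following guarantee. If all gaps are at least $4\Delta$, then $T\le m\lceil375\Delta^{-3}\ln(4m/\delta)\rceil$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Estimate each reward as in (i), with error probability $\delta/(2m)$. If one estimate leads all the others by at least $2\Delta$, output that arm. Otherwise run the finite support algorithm of \cite{WC} with error probability $\delta/2$. When all estimates have error less than $\Delta$, an arm output in the first stage is the best one, and gaps of at least $4\Delta$ force such an output.
\end{proof}

To compare the two theorems, fix $m$, $\delta=1/16$ and a gap $\Delta\le1/(3K)$. Consider the ratio of $m\cdot n_{\it TV}(K\Delta)$ to the cost of the hardest Lipschitz reward. By Corollary \ref{cor:lower}, it is $O(\ell^2)$ for every class of size $N$. By Corollary \ref{cor:example}, applied with $\Delta/4$, it is $\Omega(\ell/\log\ell)$ for some classes.

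\section{Applications of Our Results}

\subsection{Selecting the distribution closest to a target family}

Two applications in \cite{WC} look for the arm that best fits a target or a type of distribution. The hard reward in Corollary \ref{cor:lower} is of this kind, since it is minus the distance to a finite family $\cA\subseteq\Phi$. Thus, for a suitable target family, selecting the closest arm is already as hard as learning all the arms, up to the factor $\ell^2$ and a constant in the accuracy.

\subsection{Classes with unbounded or very large support}

The other two classes in \cite{WC} are mass functions and Lipschitz densities with exponential tails. Fix their parameters. Truncating the tails and rounding a histogram gives a cover with $\ln N$ polynomial in $1/\Delta$. Hence $\ell=O(\log(1/\Delta))$, and the saving over learning is $O(\log^2(1/\Delta))$.

Theorem \ref{thm:lower} also applies when the learning complexity is unknown. At a constant gap, any class of distributions on $\{0,1\}^d$ has $\ell=O(d)$. If the class has a cover whose members are described by $\mathrm{poly}(d)$ bits, then $\ell=O(\log d)$.

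\subsection{Estimating a single functional}

A $(\Delta,n)$-hard pair forces every estimator of $\Lambda(D,\cA)$ from $n$ samples to have error at least $\Delta/2$, with probability at least $7/16$, for some $D$. Otherwise, comparing the estimate with $\Delta/2$ would distinguish the two mixtures with advantage more than $1/8$. Take $\Lambda$ to be the distance between parameters in a Hilbert space. Theorem \ref{thm:lower} then gives a lower bound for the Lipschitz case of the problem in \cite{KL}, for every dominated model with a totally bounded parameter set. It matches the best plug-in estimator up to a constant in the error and a factor $O(\ell^2)$ in the sample size.

\section{Future Work}

The largest saving lies between $\ell/\log\ell$ and $\ell^2$, and it would be interesting to find the exact exponent. In our proof, one factor of $\ell$ comes from the range of the potential $\Psi$. The other comes from hiding all $J$ levels of the tree at once.

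The classes in Theorem \ref{thm:example} are not convex, while all four classes in \cite{WC} are. We do not know whether the saving is bounded by a universal constant on every convex class.

\begin{thebibliography}{99}

\bibitem{CLG} P.~A. Chou, T.~Lookabaugh and R.~M. Gray. Entropy-constrained vector quantization. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 37(1), 1989.

\bibitem{Cuff} P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory}, 59(11), 2013.

\bibitem{DORS} Y.~Dodis, R.~Ostrovsky, L.~Reyzin and A.~Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. \emph{SIAM J. Comput.}, 38(1), 2008.

\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39(1), 1953.

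\bibitem{JHW} J.~Jiao, Y.~Han and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory}, 64(10), 2018.

\bibitem{KCG} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem{KL} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

\bibitem{KZ} V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.

\bibitem{Liang} T.~Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730, 2019.

\bibitem{MT} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{J. Mach. Learn. Res.}, 5, 2004.

\bibitem{Nem} A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour 1998)}. Springer, 2000.

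\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{Sch} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44(3), 1938.

\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Comm. ACM}, 22(11), 1979.

\bibitem{SW} D.~Slepian and J.~K. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inform. Theory}, 19(4), 1973.

\bibitem{Str} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36(2), 1965.

\bibitem{Tal} M.~Talagrand. \emph{The Generic Chaining}. Springer, 2005.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VV} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.

\bibitem{WC} S.~Wang and W.~Chen. Pure exploration bandit problem with general reward functions depending on full distributions. arXiv:2105.03598, 2021.

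\bibitem{Wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21(2), 1975.

\end{thebibliography}

\appendix

\section{Proofs of Propositions and Lemmas}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:bandit}}

\begin{proof}
The distance to a set is $1$-Lipschitz. Under $\Pr_0$, draw the distributions of all arms independently from $\pi_0$. Under $\Pr_i$, draw arm $i$ from $\pi_1$ instead. Then arm $i$ is the unique best arm, and all gaps are at least $\Delta$.

Halt the policy with no answer if it tries to make more than $mn/16$ pulls. Let $E_i$ be the event that the halted policy outputs $i$ or pulls arm $i$ more than $n$ times. At most $1+m/16$ of these events occur together. So some $i$ has $\Pr_0[E_i]\le1/m+1/16\le9/16$.

The event $E_i$ depends on arm $i$ only through its first $n$ samples. Everything else is independent of these samples and has the same law under $\Pr_0$ and $\Pr_i$. Thus $\Pr_i[E_i]\le9/16+1/8=11/16$. The original policy outputs $i$ with $\Pr_i$-probability at least $15/16$, so $\Pr_i[T>mn/16]\ge1/4$. This probability is an average over instances, and one of them attains it.
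\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}

\begin{proof}
Let $Q$ be the law of $X$, and let $h_u=dQ_u/dQ$. Write $h_u=h_u^{\le}+h_u^{>}$, where $h_u^{\le}=h_u\mathbf 1[h_u\le\sqrt P]$. The density of $\bar Q-\E[\bar Q\mid\mathcal G]$ is $P^{-1}\sum_v(h_{u_v}-\E[h_{u_v}\mid\mathcal G])$, and it splits into two parts in the same way.

The part from $h^{\le}$ is an average of conditionally independent centered terms. Its expected squared $L_2(Q)$ norm is at most $P^{-1}\E\int(h_{u_1}^{\le})^2dQ\le P^{-1/2}$. So its expected $L_1(Q)$ norm is at most $P^{-1/4}\le4/\ln P$.

The part from $h^{>}$ has expected $L_1(Q)$ norm at most $2\Pr[\ln h_U(X)>\frac12\ln P]$, where $(U,X)$ has its joint law. The variable $\ln h_U(X)$ has mean $I(U;X)$. Its negative part has mean at most $1$, because $\Pr[h_U(X)<e^{-t}]\le e^{-t}$. By Markov's inequality, this expected norm is at most $4(I(U;X)+1)/\ln P$.

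Adding the two bounds and dividing by two proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:packing} and Corollary \ref{cor:regular}}

\begin{proof}
Let $U$ be uniform on the $M$ distributions, and let $X$ consist of $n$ samples from $U$. Then $I(U;X)\le n\kappa$. Let $\pi_0$ and $\pi_1$ be the empirical measures of two independent sets of $P=\lceil M^{1/4}\rceil$ independent copies of $U$. By Lemma \ref{lem:cover},
\[
\E\,\TV(\pi_0^{(n)},\pi_1^{(n)})\le\frac{16(n\kappa+2)}{\ln M}\le\frac1{25}.
\]
So this distance exceeds $1/8$ with probability at most $8/25$. The supports meet with probability at most $P^2/M<1/2$. Hence some outcome is a hard pair.

For the corollary, let $a=16\Delta\le1$ and $\sigma\in\{\pm1\}^d$. On a finite support, take $d=\lfloor|S|/2\rfloor$ disjoint pairs of points, and give the $j$-th pair the masses $(1\pm a\sigma_j)/(2d)$. On $[0,1]$, take $d=\lfloor C/(2a)\rfloor$, and use the density $1+a\sigma_jw(dx-j+1)$ on $[(j-1)/d,j/d]$. Here $w$ is piecewise linear with values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$, so the Lipschitz constant of the density is $4ad\le2C$.

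In both cases, the KL divergence from the distribution with $a=0$ is at most the $\chi^2$ divergence, which is at most $a^2$. Sign vectors that differ in at least $d/8$ places give total variation distance at least $a/16=\Delta$. For $d\ge8$, the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} provides $M\ge2^{d/8}$ vectors that pairwise differ in this many places. For $d$ above a universal constant, Proposition \ref{prop:packing} therefore applies with $n=\Omega(d/\Delta^2)$. Proposition \ref{prop:bandit} finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}

\begin{proof}
(a) Let $\Sigma=\sum_{k=1}^J2^{-k}\Ent(U_k)$. Compare the optimal chain with the delayed chain that uses $U_{k-1}$ at level $k$. The sum of the variance terms rises by $V_0-V_J\le1$, and the sum of the entropy terms becomes at most $\Sigma/2$. Optimality gives $\Sigma\le1+\Sigma/2$.

(b) Let $p_Z$ be the mass function of $Z$, and let $t>0$. For each $D$ in the support of $\nu$, let $\zeta(D)$ be a value $\zeta$ of $Z$ that minimizes
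\[
\|\varphi(D)-z_k-t\zeta\|^2+2^{1-k}\ln\frac1{p_Z(\zeta)} .
\]
Refine the partitions $U_k,\dots,U_J$ by the value of $\zeta(D)$. No variance term increases, and the term at level $k$ becomes at most $\E\|\varphi(D)-z_k-t\zeta(D)\|^2$. The entropy terms rise in total by at most
\[
2^{1-k}\Ent(\zeta(D))\le2^{1-k}\,\E\ln\frac1{p_Z(\zeta(D))}.
\]
By the optimality of the chain, and then by the choice of $\zeta(D)$,
\begin{align*}
V_k&\le\E\Big[\|\varphi(D)-z_k-t\zeta(D)\|^2+2^{1-k}\ln\frac1{p_Z(\zeta(D))}\Big]\\
&\le\E\|\varphi(D)-z_k-tZ\|^2+2^{1-k}\Ent(Z).
\end{align*}
Expanding the square gives $2t\,\E\langle Z,\varphi(D)-z_k\rangle\le t^2\E\|Z\|^2+2^{1-k}\Ent(Z)$. Divide by $2t$ and take the infimum over $t$.

(c) Refine $U_J$ by the nearest of the $N$ centers. The entropy term rises by at most $2^{-J}\ln N\le2^{-15}$. Each new cell has $\Lambda$-diameter at most $2\Delta$, so by \eqref{eq:var} the new variance term is at most $2\Delta/r=4\cdot10^{-5}$. Optimality gives $V_J\le4\cdot10^{-5}+2^{-15}\le10^{-4}$.
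\end{proof}

\section{The Minimax and Coupling Theorems}

\begin{proposition}[Minimax theorem \cite{Fan}]\label{prop:minimax}
Let $\{f_\alpha\}$ be a family of continuous affine functions on a nonempty compact convex subset $\mathcal K$ of a Hausdorff topological vector space. Then
\[
\min_{x\in\mathcal K}\sup_\alpha f_\alpha(x)=\sup_\pi\min_{x\in\mathcal K}\sum_\alpha\pi(\alpha)f_\alpha(x),
\]
where $\pi$ ranges over the finitely supported probability measures.
\end{proposition}

For a dominated class, the randomized decision rules with a fixed finite set of actions form a weak-$*$ compact convex set. The probability of each action under each $D$ is continuous and affine on this set. In Step 1 of the proof of Theorem \ref{thm:lower}, the functions $f_\alpha$ are the error probabilities under $D\in\Phi$. In Step 5, they are $\psi\mapsto\E_{D'}\psi-\E_D\psi$ for $(D,D')\in\cA\times\cA'$, and the inner minimum on the right is minus the total variation distance between the two mixtures.

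\begin{proposition}[Strassen's theorem \cite{Str}, finite case]\label{prop:strassen}
Let $\mu$ and $\nu$ be probability measures on a finite pseudometric space $(\Theta,\Lambda)$, and let $\Delta>0$. The minimum of $\Pr[\Lambda(D,D')\ge\Delta]$ over all couplings of $D\sim\mu$ and $D'\sim\nu$ equals
\[
\max_{\cA\subseteq\Theta}\big(\mu(\cA)-\nu(\cA^\Delta)\big),\qquad\text{where }\cA^\Delta=\{D\in\Theta:\Lambda(D,\cA)<\Delta\}.
\]
\end{proposition}

\end{document}
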